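\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\osc}{osc}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1.}\ }

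\begin{document}
\title{The largest overlap of an arbitrary hypergraph\\ with a random one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants depending only on $k$, the expected largest correlation between an arbitrary weighted $k$-uniform hypergraph and independent random signs, over all relabellings of its $n\ge2k$ vertices. The answer is a Dudley-type integral involving only transpositions. For a binomial random hypergraph of density $\log^2n/n\le p\le1/2$, the expected relative discrepancy with any fixed hypergraph agrees with the expected value of one linear assignment problem up to a factor $O_k(\log n/\log(np))$. For graphs this factor is optimal. When $p\ge n^{-1+\gamma}$ and $n$ is large, this gives a polynomial-time constant-factor approximation in expectation, and a closed formula if all codegrees are at most $n^{1-\gamma}$.
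\end{abstract}

\section{Introduction and the assignment formula}\label{sec:intro}

The subject of this paper is the quadratic assignment problem, and its analogues of higher order, when one of the two arrays is arbitrary and the other has independent, identically distributed entries. The objective is a stationary process on the symmetric group. We first show that its overlap profile is controlled by transpositions, which settles the case of random signs. For sparse noise the profile accounts only for the part of the maximum that comes from cancellation. The remaining, nonnegative part is the main difficulty. We treat it by distributing the entropy of the optimal permutation among the vertices, and an explicit family of graphs shows that the resulting bound has the right order.

Fix $k\ge2$ and $n\ge2k$. Let $\cE$ and $\cF$ be the families of subsets of $[n]$ of sizes $k$ and $k-1$. For weights $a:\cE\to\R$ and independent copies $(Y_e)_{e\in\cE}$ of a centered random variable $Y$, put
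\[
 X_\pi=\sum_{e\in\cE}a(e)Y_{\pi e},\qquad
 S_Y(a)=\E\max_\pi X_\pi ,
\]
where $\pi$ ranges over the permutations of $[n]$. We call $\pi v$ the \emph{host} of the vertex $v$. We write $(\pi a)(e)=a(\pi^{-1}e)$ and identify a hypergraph $H\subset\cE$ with its indicator. The combinatorial form of the problem concerns the relative discrepancy of Bollob\'as and Scott \cite{BSgraphs},
\[
 \disc(H,G)=\max_\pi\left|\,\abs{\pi H\cap G}-\frac{\abs H\abs G}{\abs\cE}\right|,
\]
where $G$ contains each element of $\cE$ independently with probability $p$.

\subsection{Background and scope}

The case of cliques goes back to Erd\H os and Spencer \cite{ES}. When both hypergraphs are random, the order of the relative discrepancy was found by Ma, Naves and Sudakov \cite{MNS} and by Bollob\'as and Scott \cite{BSrandom}. Sharp constants and algorithms for two random graphs are given in \cite{DDG,DGH}. For recent bounds on deterministic pairs, see \cite{CGK,Yang}. When both arrays are arbitrary, the maximum quadratic assignment problem has no constant-factor approximation, under a standard complexity assumption \cite{MMS}. We are not aware of an earlier two-sided estimate that allows an arbitrary $H$.

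Our starting point is the formula of Bednorz, Martynek and Meller \cite{orbit} for Bernoulli processes indexed by an orbit. It rests on the prescribed-index-law comparison of \cite{HWW,invariant}, which continues the Bernoulli theorem of Bednorz and Lata\l a \cite{BL}. For our problem the formula is a partition function with $n!$ terms, which counts the approximate automorphisms of $a$. It also requires log-concave tails, and so does not cover $p\to0$. For sparse noise, general decomposition theorems \cite{BM,Talagrand} leave a nonnegative process, and the theorem of Park and Pham \cite{PP} describes such processes through the existence of a small cover. Here we compare this process with a quantity that can be simulated in polynomial time.

Several devices are borrowed. Freezing some vertices and matching the others is used in \cite{MNS}. Lemma~\ref{lem:decomposition} is an invariant form of Talagrand's decomposition by truncated chaining \cite{Talagrand}. The planting argument in Lemma~\ref{lem:planting} is modelled on the proof of the spread lemma in \cite{MNSZ}.

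\subsection{The main results}

Logarithms are natural. The constants in $\lesssim$ and $\asymp$ depend only on $k$, unless a subscript allows more. As in \cite{orbit}, let
\[
 \chi(x)=\min\{x^2,1\},\qquad
 D_t(b,b')=\sum_i\chi\!\left(\frac{b_i-b'_i}{t}\right).
\]
Write $(uv)$ for the transposition of $u$ and $v$, with $(vv)$ the identity, and define
\begin{equation}\label{eq:T}
 d_t(u,v)=D_t\bigl(a,(uv)a\bigr),\qquad
 \cT(a)=\sum_{v=1}^n\int_0^\infty-\log\left(\frac1n\sum_{u=1}^n\exp(-d_t(u,v))\right)dt.
\end{equation}

\begin{theorem}[Transposition formula]\label{thm:signs}
If $\eps$ is a symmetric sign, then $S_\eps(a)\asymp\cT(a)$ for every $a:\cE\to\R$.
\end{theorem}

For a hypergraph, $d_t(u,v)=\abs{H\mathbin\triangle(uv)H}\,\chi(1/t)$. For example, two disjoint cliques on $n/2$ vertices give the order $n^{3/2}$. A graph in which every two neighbourhoods differ in a fixed positive proportion of the vertices gives $n^{3/2}\sqrt{\log n}$.

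For other laws the answer is expressed through the links of the vertices. For $f\in\cF$, let $\bar a(f)$ be the average of $a(f\cup v)$ over $v\notin f$. Define the \emph{link} $s_v$ and the \emph{centered link} $r_v$ in $\R^\cF$ by
\[
 s_v(f)=a(f\cup v),\qquad r_v(f)=a(f\cup v)-\bar a(f)\qquad(v\notin f),
\]
with both equal to zero when $v\in f$. Let $Y^1,\ldots,Y^n$ be independent vectors in $\R^\cF$ whose coordinates are independent copies of $Y$. Set
\begin{equation}\label{eq:Lambda}
 \Lambda_Y(a)=\E\max_\pi\sum_{v=1}^n\langle r_v,Y^{\pi v}\rangle .
\end{equation}
This is the expected value of an $n\times n$ linear assignment problem.

There is a corresponding algorithm. Choose a uniform set $U$ of $\lfloor n/2\rfloor$ vertices. Among the permutations fixing every vertex outside $U$, let $\hat\pi$ maximize the contribution to $X_\pi$ of the edges that meet $U$ in exactly one vertex. This is again a linear assignment problem, so for fixed $k$ it is solved in polynomial time.

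\begin{theorem}[Reduction to linear assignment]\label{thm:main}
Let $Y$ be symmetric. Suppose that $\log^2n\le\lambda\le n$, $M>0$ and $K\ge1$ satisfy
\begin{equation}\label{eq:quantiles}
 \Pp(\abs Y\ge M)\ge\frac\lambda n,\qquad
 \E(\abs Y-KM)_+\le\frac M{n^k}.
\end{equation}
Then, for every $a:\cE\to\R$,
\begin{equation}\label{eq:main}
 \Lambda_Y(a)\lesssim\E X_{\hat\pi}\le S_Y(a)
 \lesssim K\,\frac{\log n}{\log\lambda}\,\Lambda_Y(a).
\end{equation}
\end{theorem}

No concavity of the tails is assumed. For large $n$, Gaussian laws and symmetric Weibull laws of any fixed exponent satisfy \eqref{eq:quantiles} with $\lambda=\sqrt n$ and $K$ independent of $n$. Some condition on the extreme values is needed. If $a$ is a single edge, then $S_Y(a)$ is the expected maximum of $\binom nk$ copies of $Y$, while $\Lambda_Y(a)$ is at most a constant times the expected maximum of $n$ copies.

Write $S_p$ and $\Lambda_p$ for the case $Y=\eps\delta$, where $\delta$ is an independent $\{0,1\}$-valued variable of mean $p$.

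\begin{corollary}[Random hypergraphs]\label{cor:disc}
Let $\log^2n/n\le p\le1/2$ and $R=\log n/\log(np)$. For every $H\subset\cE$,
\begin{equation}\label{eq:disc}
 \Lambda_p(H)\lesssim\E\disc(H,G)\lesssim R\,\Lambda_p(H).
\end{equation}
For fixed $k$, a randomized polynomial-time algorithm finds permutations $\pi^+,\pi^-$ with
\begin{align*}
 \E\disc(H,G)&\lesssim R\;\E\bigl(\abs{\pi^+H\cap G}-\abs{\pi^-H\cap G}\bigr),\\
 \E\max_\pi\abs{\pi H\cap G}&\lesssim R\;\E\abs{\pi^+H\cap G}.
\end{align*}
\end{corollary}

If $p\ge n^{-1+\gamma}$, then $R\le1/\gamma$. In this range Theorem~\ref{thm:degrees} gives the order of $\E\disc(H,G)$ in closed form, for large $n$ and every $H$ with codegrees at most $n^{1-\gamma}$. Theorem~\ref{thm:sharp} shows that, for graphs, the factor $R$ in \eqref{eq:disc} is optimal throughout the range of the corollary.

\begin{remark}[Limits of the statements]
All estimates concern expectations, and the dependence on $k$ has not been optimized. When $p\to0$ and the codegrees are unrestricted, our answer is the linear assignment value \eqref{eq:Lambda}. We do not give a closed formula for it in that generality.
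\end{remark}

Section~\ref{sec:linear} proves the lower bounds, and Section~\ref{sec:transpositions} proves Theorem~\ref{thm:signs}. Sections~\ref{sec:cancel}--\ref{sec:assembly} prove the upper bound in Theorem~\ref{thm:main}. The last two sections contain the closed formula and the extremal graphs.

\section{Linear assignments and prescribed index laws}\label{sec:linear}

\subsection{The imported results}

For a finitely supported law $\mu$ on $\R^I$, let $B_\eps(\mu)$ be the supremum of $\E\langle A,\eps\rangle$ over all couplings of $A\sim\mu$ with a vector of independent signs. By \cite[Eq.~(31)]{invariant}, with universal constants,
\[
 B_\eps(\mu)\asymp\int_0^\infty\inf_P\bigl\{\KL(P\Vert\mu\otimes\mu)+\E_PD_t\bigr\}\,dt,
\]
where both marginals of $P$ equal $\mu$. Applying the Gibbs variational principle to each conditional law of $P$ gives the form we need:
\begin{equation}\label{eq:import}
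 B_\eps(\mu)\gtrsim\int_0^\infty\!\!\int-\log\left(\int\exp(-D_t(b,b'))\,\mu(db')\right)\mu(db)\,dt.
\end{equation}
The orbit formula \cite[Theorem~1.1]{orbit}, specialized to our action, states that
\begin{equation}\label{eq:orbit}
 S_\eps(a)\asymp\cH(a):=\int_0^\infty F(t)\,dt,\qquad
 F(t)=-\log\E_\pi\exp(-D_t(a,\pi a)),
\end{equation}
where $\pi$ is uniform.

We also use three classical facts. A square matrix with positive entries becomes doubly stochastic after multiplying its rows and columns by suitable positive numbers \cite{Sinkhorn}. A doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ \cite{Egorychev,Falikman}. Finally, $\E\max_{b\in T}\sum_i\eps_ib_i$ does not increase when $1$-Lipschitz maps are applied to the coordinates \cite[Section~4.2]{LT}. In particular, for symmetric $Y$, the value $S_Y(a)$ is monotone in the law of $\abs Y$.

\subsection{Marks}

We shall truncate the products $a(e)Y$ rather than the weights, so the weights must be allowed to depend on $\abs Y$. Let $(\Sigma,\rho)$ be a finite probability space with positive masses. In the \emph{marked model}, every coordinate $i$ carries a sign $\eps_i$ and a mark $\omega_i\sim\rho$, all independent. For $b\in\R^{I\times\Sigma}$ put
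\[
 X(b)=\sum_i\eps_i\,b(i,\omega_i),\qquad
 \norm b_1=\sum_{i,w}\rho(w)\abs{b(i,w)},
\]
\[
 D_t(b,b')=\sum_{i,w}\rho(w)\,\chi\!\left(\frac{b(i,w)-b'(i,w)}t\right).
\]
This is the earlier setting with weights in $\R^\Sigma$ and noise vectors $Y_i=(\eps_i\one_{\{\omega_i=w\}})_{w\in\Sigma}$, products being read as inner products. The definitions of the links and of $S$, $\Lambda$, $\cT$ and $\cH$ carry over. Symmetrization and contraction give the Gin\'e--Zinn inequality \cite{GZ}: for finite $T$,
\begin{equation}\label{eq:GZ}
 \E\max_{b\in T}\sum_i\abs{b(i,\omega_i)}
 \le\max_{b\in T}\norm b_1+2\,\E\max_{b\in T}X(b).
\end{equation}

\subsection{Moving half of the vertices}

In this subsection the noise is any centered integrable variable or vector. For a family $z=(z_v)_{v\le n}$, let $L(z)$ denote the right-hand side of \eqref{eq:Lambda} with $z$ in place of $r$. For $U\subset[n]$, put
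\[
 L_U(a)=\E\max_{\pi\in\operatorname{Sym}(U)}\sum_{v\in U}\ \sum_{f\cap U=\emptyset}a(f\cup v)Y_{f\cup\pi v}.
\]

\begin{lemma}\label{lem:half}
For every $U$ we have $L_U(a)\le L(s)$. For uniform $U$ of size $\lfloor n/2\rfloor$,
\[
 \Lambda(a)\lesssim\E_UL_U(a)=\E X_{\hat\pi}\le S(a).
\]
In particular, $\Lambda(a)\lesssim L(s)$.
\end{lemma}
\begin{proof}
The optimizer in $L_U(a)$ depends only on the noise indexed by a host in $U$ and a set $f$ disjoint from $U$. Insert it in $X_\pi$, or in the sum defining $L(s)$. Every additional term involves noise independent of the optimizer and has mean zero. This proves everything except $\Lambda(a)\lesssim\E_UL_U(a)$.

\step{A coupling with uniform index}
Let $\pi$ be optimal in \eqref{eq:Lambda} and let $x$ be an independent uniform host. Then $(\pi^{-1}x,Y^x)$ couples a uniform vertex with one noise vector. Denote by $y_v$ the conditional mean of the noise vector given that the vertex is $v$. We have
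\[
 \sum_vy_v=0,\qquad\sum_v\langle r_v,y_v\rangle=\Lambda(a).
\]

\step{The matching rule}
Let $m=\abs U$. Give the hosts $x\in U$ independent copies $(\ell_x,Y^x)$ of this coupling, and realize $Y_{f\cup x}$ as $Y^x_f$ for $f\cap U=\emptyset$. Each $v\in U$ that occurs as a label takes a uniformly chosen host with that label. The remaining vertices and hosts of $U$ are matched uniformly at random.

By symmetry, $\Pp(\ell_{\pi v}=u)$ takes three values: $\alpha_1=1-(1-1/n)^m$ for $u=v$, some $\alpha_2$ for $u\in U\setminus\{v\}$, and some $\alpha_3$ for $u\notin U$. Summing over $v\in U$ gives $\alpha_1+(m-1)\alpha_2=m/n$ and $\alpha_3=1/n$. Hence, with $\bar y_U$ the average of $y$ over $U$,
\[
 \E Y^{\pi v}=\alpha(y_v-\bar y_U),\qquad
 \alpha=\alpha_1-\alpha_2=\frac m{m-1}\left(\alpha_1-\frac1n\right)\ge\frac m{4n}.
\]
Replacing $a(f\cup v)$ by $r_v(f)$ changes the objective of $L_U$ by a centered variable that does not depend on $\pi$. Therefore
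\[
 L_U(a)\ge\frac\alpha{2m}\sum_{u,v\in U}\ \sum_{f\cap U=\emptyset}(r_u-r_v)(f)\,(y_u-y_v)(f).
\]

\step{Averaging over $U$}
For distinct $u,v\notin f$, the probability $\beta$ that $u,v\in U$ and $f\cap U=\emptyset$ does not depend on $u,v,f$, and $\beta\gtrsim1$. Since $\sum_{v\notin f}r_v(f)=0$,
\[
 \sum_{u,v\notin f}(r_u-r_v)(f)\,(y_u-y_v)(f)=2(n-k+1)\sum_vr_v(f)y_v(f).
\]
Thus $\E_UL_U(a)\ge\alpha\beta m^{-1}(n-k+1)\Lambda(a)\gtrsim\Lambda(a)$.
\end{proof}

\section{Why transpositions control the overlap profile}\label{sec:transpositions}

We work in the marked model. Random signs correspond to a one-point space $\Sigma$.

\begin{lemma}\label{lem:hybrid}
For every $\pi$ and $t>0$, we have $D_t(a,\pi a)\le k2^{k-2}\sum_vd_t(v,\pi v)$.
\end{lemma}
\begin{proof}
Write $D_t(a,\pi a)=\sum_ec(a(e),a(\pi e))$, where $\sqrt c$ is a metric on $\R^\Sigma$. Then
\begin{equation}\label{eq:d}
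 d_t(u,v)=2\sum_{f\not\ni u,v}c\bigl(a(f\cup u),a(f\cup v)\bigr).
\end{equation}
We pass from $e$ to $\pi e$ through sets of size $k$. Suppose that the elements of $A\subset e$ have been moved, so that the current set is $(e\setminus A)\cup\pi A$. If some $v\in e\setminus A$ has $\pi v\notin e\setminus A$, replace $v$ by $\pi v$. Otherwise $\pi$ permutes $e\setminus A$, and the current set is already $\pi e$.

There are at most $k$ steps, each of the form $f\cup v\to f\cup\pi v$ with $v,\pi v\notin f$. A given pair $(f,v)$ is used by at most $2^{k-1}$ edges $e$, because $e$ is determined once we know which elements of $f$ have been moved. The triangle and Cauchy--Schwarz inequalities complete the proof.
\end{proof}

\begin{lemma}\label{lem:permanent}
$\cH(a)\lesssim\cT(a)$.
\end{lemma}
\begin{proof}
Fix $t$, write $d=d_t$, and let $\phi=\sum_v-\log\bigl(n^{-1}\sum_u\exp(-d(u,v))\bigr)$. The function $\pi\mapsto D_t(a,\pi a)^{1/2}$ is subadditive, and $(uv)=(ux)(xv)(ux)$ for distinct $u,v,x$. Consequently $d(u,v)\le5(d(u,x)+d(x,v))$ for all $u,v,x$.

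Let $V$ be uniform. Given $V$, choose $W$ with probabilities proportional to $\exp(-d(V,W))$. Then $I(V;W)+\E d(V,W)\le\phi/n$, where $I$ is mutual information. As in \cite[Section~5]{HWW}, let $V'$ be a conditionally independent copy of $V$ given $W$. Data processing and the last distance inequality give
\[
 I(V;V')+\E d(V,V')\le10\phi/n.
\]
The matrix $P_{uv}=n\,\Pp(V=u,V'=v)$ is doubly stochastic.

Write $A_{uv}=\exp(-d(u,v))=x_uQ_{uv}x'_v$ with $Q$ doubly stochastic. The permanent bound and the inequality $\sum P_{uv}\log(Q_{uv}/P_{uv})\le0$ imply
\[
 \log\frac{\per A}{n!}\ge\sum_u\log\frac{x_ux'_u}n
 \ge\sum_{u,v}P_{uv}\log\frac{A_{uv}}{nP_{uv}}
 =-n\bigl(I(V;V')+\E d(V,V')\bigr)\ge-10\phi.
\]
The left-hand side equals $\log\E_\pi\exp(-\sum_vd(v,\pi v))$. Lemma~\ref{lem:hybrid} and Jensen's inequality now give $F(t)\le10k2^{k-2}\phi$. Integrate over $t$.
\end{proof}

\begin{lemma}\label{lem:local}
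$\cT(a)\lesssim\Lambda(a)$.
\end{lemma}
\begin{proof}
Take any coupling of a uniform vertex $V$ with $Y^1$, and apply the matching rule of Lemma~\ref{lem:half} to all $n$ hosts in \eqref{eq:Lambda}. Now $\bar y_U=0$ and $\alpha\ge1/4$, so $\Lambda(a)\ge\frac n4\E\langle r_V,Y^1\rangle$.

Condition on the marks $\omega=(\omega_f)$ of $Y^1$, put $r_v^\omega(f)=r_v(f,\omega_f)$, and couple $V$ optimally with the signs. By \eqref{eq:import} and Jensen's inequality,
\[
 \Lambda(a)\gtrsim\sum_v\int_0^\infty-\log\left(\frac1n\sum_u\E_\omega\exp(-D_t(r_u^\omega,r_v^\omega))\right)dt.
\]
A variable $Z\in[0,1]$ satisfies $\E\exp(-Z)\le\exp(-\E Z/2)$. Also $d_t(u,v)\le2D_t(r_u,r_v)$ by \eqref{eq:d}. By independence, the inner expectation is at most $\exp(-d_t(u,v)/4)$. One more use of Jensen's inequality bounds the right-hand side below by $\cT(a)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
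Lemmas~\ref{lem:permanent}, \ref{lem:local} and~\ref{lem:half} give, in every marked model,
\begin{equation}\label{eq:chain}
 \cH(a)\lesssim\cT(a)\lesssim\Lambda(a)\lesssim S(a).
\end{equation}
For signs, the two ends are comparable by \eqref{eq:orbit}.
\end{proof}

\section{Removing the cancellations}\label{sec:cancel}

In a general marked model the two ends of \eqref{eq:chain} need not be comparable. The integral $\cH(a)$ still controls the process after a correction of small $\ell^1$ norm.

\begin{lemma}\label{lem:decomposition}
Every $a\in\R^{\cE\times\Sigma}$ can be written as $a=a'+a''$ with
\[
 S(a')\lesssim\cH(a),\qquad\norm{a''}_1\lesssim\cH(a).
\]
\end{lemma}
\begin{proof}
Let $\Omega$ be the orbit of $a$ and $\cH=\cH(a)$. If $\cH=0$, the orbit is a point and we take $a'=a$. Otherwise set
\[
 \tau_j=\inf\{t>0:F(t)\le2^j/10\}+4^{-j}\cH,\qquad j\ge0.
\]
These numbers decrease, $F(\tau_j)\le2^j/10$, and $\sum_j2^j\tau_j\lesssim\cH$.

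\step{Nets}
The proportion of $b\in\Omega$ with $D_{\tau_j}(a,b)\le2^{j+1}$ is at least
\[
 \exp(-2^j/10)-\exp(-2^{j+1})\ge\exp(-2^j).
\]
Since $D_{\tau_j}^{1/2}$ is an invariant metric, a maximal packing gives $T_j\subset\Omega$ with $\abs{T_j}\le\exp(2^j)$ such that each $b\in\Omega$ has a point $b_j\in T_j$ with $D_{\tau_j}(b,b_j)\le2^{j+3}$. For $j=0$ the proportion exceeds $1/2$. Thus $D_{\tau_0}\le8$ on $\Omega\times\Omega$, and we take $b_0=a$. At a level $J\ge1$ with $\exp(2^J)\ge\abs\Omega$, we take $b_J=b$.

\step{The clipped chain}
Let $[\,\cdot\,]_\tau$ clip every entry to $[-\tau,\tau]$, and put
\[
 b^*=a+\sum_{j<J}[b_{j+1}-b_j]_{\tau_j}.
\]
The $j$th increment takes at most $\exp(3\cdot2^j)$ values. The corresponding random sum has terms bounded by $\tau_j$ and variance $\tau_j^2D_{\tau_j}(b_{j+1},b_j)\lesssim2^j\tau_j^2$. Bernstein's inequality and a union bound give
\begin{equation}\label{eq:bernstein}
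 \E\max_{b\in\Omega}X(b^*)\lesssim\sum_j2^j\tau_j\lesssim\cH.
\end{equation}

\step{The remainder}
At a given entry, let $\ell$ be the first index with $\abs{b-b_\ell}>\tau_\ell/2$. If there is none, no increment is clipped and $b^*=b$ at that entry. If $\ell\ge1$, the increments with $j\le\ell-2$ are not clipped, so $\abs{b-b^*}\le2\sum_{j\ge\ell-1}\tau_j$. If $\ell=0$, then $\abs{b-b^*}\le\abs{b-a}+\sum_j\tau_j$. The entries with a given $\ell$ have total $\rho$-mass at most $4D_{\tau_\ell}(b,b_\ell)\le2^{\ell+5}$. Hence
\[
 \norm{b-b^*}_1\lesssim\cH+\norm{(b-a)\one_{\{\abs{b-a}>\tau_0/2\}}}_1.
\]
For $t\ge\tau_0$ we have $D_t\le8$, so $F(t)\gtrsim\E_bD_t(a,b)$ with $b$ uniform in $\Omega$. Moreover, $\int_{\tau_0}^\infty\chi(x/t)\,dt\ge\abs x/2$ when $\abs x>\tau_0/2$. It follows that $\E_b\norm{b-b^*}_1\lesssim\cH$.

\step{Averaging}
Put $a'=\E_\sigma\,\sigma^{-1}(\sigma a)^*$, where $\sigma$ is a uniform permutation. The last estimate gives $\norm{a-a'}_1\lesssim\cH$. For each $\pi$ we have $\pi a'=\E_\sigma\,\sigma^{-1}(\sigma\pi a)^*$. By invariance of the noise, $S(a')$ is therefore at most the left-hand side of \eqref{eq:bernstein}.
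\end{proof}

\section{Nonnegative weights}\label{sec:positive}

Throughout this section, $\log^2n\le\lambda\le n$. Let $(\xi_{x,f})_{x\le n,f\in\cF}$ be independent marks. For a family $s=(s_v)$ of nonnegative functions on $\cF\times\Sigma$, put
\[
 L^+(s)=\E\max_\pi\sum_{v,f}s_v(f,\xi_{\pi v,f}).
\]

\begin{theorem}\label{thm:positive}
Suppose that $\rho(w)\ge\lambda/(2n)$ for all $w\in\Sigma$. If $b:\cE\times\Sigma\to[0,\infty)$ has links $s$, then
\[
 \E\max_\pi\sum_eb(e,\omega_{\pi e})\lesssim\frac{\log n}{\log\lambda}\,L^+(s).
\]
\end{theorem}

The optimal permutation biases the marks seen by the edges. We charge each bias to one vertex of its edge, at a total entropy cost of order $\log n$ per vertex. If few vertices compete for a pair $(f,w)$, the bias can be reproduced by a linear assignment. If many compete for it, their gain is so large that the freedom to move $f$ adds little.

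\subsection{Biases with little competition}

For $c=(f,w)$, write $\rho(c)=\rho(w)$.

\begin{lemma}\label{lem:planting}
Let $0\le g_v\le h_v$ be functions on $\cF\times\Sigma$, with $h_v>8$ wherever $g_v>0$. Assume that, for all $v$, $f$ and $c$,
\[
 \sum_w\rho(w)g_v(f,w)\le1,\qquad
 \sum_{c'}\rho(c')g_v(c')\log h_v(c')\le2\log n,\qquad
 \sum_ug_u(c)\le\frac n{\sqrt\lambda}.
\]
Then every nonnegative family $s$ satisfies
\[
 \sum_{v,c}\rho(c)s_v(c)g_v(c)\le512\,\frac{\log n}{\log\lambda}\,L^+(s).
\]
\end{lemma}
\begin{proof}
Let $\theta=\log\lambda/(16\log n)$. Call a subset $A$ of the support of $g_v$ \emph{admissible for $v$} if it is empty, or if $\prod_{c'\in A\setminus\{c\}}h_v(c')\le\lambda^{1/4}$ for some $c\in A$. Subsets of admissible sets are admissible, and every admissible set satisfies $4^{\abs A-1}\le\lambda^{1/4}$.

\step{Planting}
Choose $V$ uniformly. Independently for each $f$, select at most one pair $(f,w)$, each with probability $\theta\rho(w)g_V(f,w)$. Let $T$ be the selected set if it is admissible for $V$, and let $T=\emptyset$ otherwise. Given $V$ and given that $c$ is selected, the sum of $\log h_V$ over the other selected pairs has mean at most $2\theta\log n=\frac18\log\lambda$. Markov's inequality gives
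\begin{equation}\label{eq:selected}
 \Pp(c\in T\mid V=v)\ge\tfrac12\theta\rho(c)g_v(c).
\end{equation}
Let $\xi=(\xi_f)$ be fresh independent marks. Form $\xi^T$ by overwriting $\xi_f$ with $w$ for each $(f,w)\in T$. The density of $\xi^T$ with respect to $\rho^{\otimes\cF}$ is
\[
 Z(\zeta)=\E_{T'}\prod_{(f,w)\in T'}\frac{\one_{\{\zeta_f=w\}}}{\rho(w)},
\]
where $(V',T')$ is an independent copy of $(V,T)$.

\step{The density is usually bounded}
If $A\ne\emptyset$ is admissible for $u$, then $\prod_{c\in A}g_u(c)\le\lambda^{1/4}\sum_{c\in A}g_u(c)$. Averaging over $u$ shows that every nonempty $A$ satisfies
\[
 \Pp(A\subset T')\le\abs A\,\lambda^{-1/4}\prod_{c\in A}\rho(c).
\]
Integrating over $\xi$ first, and using $\abs T2^{\abs T-1}\le4^{\abs T-1}\le\lambda^{1/4}$, we obtain
\[
 \E\bigl[Z(\xi^T)\mid V,T\bigr]
 \le\E_{T'}\prod_{c\in T\cap T'}\frac1{\rho(c)}
 \le1+\lambda^{-1/4}\sum_{A\subset T}\abs A\le2.
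\]
Thus $Z(\xi^T)\le4$ with conditional probability at least $1/2$.

\step{Completing the marginals}
Restrict the law of $(V,\xi^T)$ to $\{Z\le4\}$ and divide it by $4$. The marginals of this measure are dominated by the uniform law and by $\rho^{\otimes\cF}$. Adding the normalized product of the two deficits gives a coupling $(\tilde V,\zeta)$ of these laws. Since $s\ge0$, \eqref{eq:selected} gives
\[
 \E\sum_fs_{\tilde V}(f,\zeta_f)\ge\frac18\E\sum_{c\in T}s_V(c)
 \ge\frac\theta{16n}\sum_{v,c}\rho(c)s_v(c)g_v(c).
\]
Apply the matching rule of Lemma~\ref{lem:half} to $n$ independent copies of this coupling. Each vertex receives a host with its own label with probability at least $1/2$, and all other contributions are nonnegative. Hence $L^+(s)$ is at least $n/2$ times the left-hand side.
\end{proof}

\subsection{Moving the columns}

The next lemma uses a sequential coupling of the kind introduced by Marton \cite{Marton}.

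\begin{lemma}\label{lem:columns}
Let $s\ge0$ and $t_f\ge0$. For any random permutation $\pi$, however coupled with $(\xi_{x,f})$,
\[
 \E\sum_{v,f}\min\{s_v(f,\xi_{\pi v,\pi f}),t_f\}\le8L^+(s)+k\log n\sum_ft_f.
\]
\end{lemma}
\begin{proof}
Put $\xi'_{x,f}=\xi_{x,\pi f}$. Order the columns $f$ by decreasing $t_f$, and list the cells $i=(x,f)$ column by column. Let $q_i$ be the conditional density of $\xi'_i$ with respect to $\rho$, given the earlier cells. Call $i$ \emph{exceptional} if $q_i(\xi'_i)>8$.

The first $j$ columns have at most $n^{kj}$ possible images under $\pi$. Their joint law therefore has density at most $n^{kj}$, and relative entropy at most $kj\log n$, with respect to the product law. The function $q\log q-q+1$ is nonnegative and exceeds $q$ for $q>8$. By the chain rule, the expected number of exceptional cells in the first $j$ columns is at most $kj\log n$. Summation by parts bounds their total contribution by $k\log n\sum_ft_f$.

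For the other cells, use independent auxiliary randomness to construct an array $\zeta$. If $i$ is not exceptional, set $\zeta_i=\xi'_i$ with probability $1/8$. Given the past, this assigns a subprobability of density $q_i\one_{\{q_i\le8\}}/8\le1$. In all remaining cases, draw $\zeta_i$ from the normalized difference between $\rho$ and that subprobability. The $\zeta_i$ are then independent with law $\rho$. Given $\xi$ and $\pi$, each non-exceptional cell is copied with probability at least $1/8$. These cells therefore contribute at most $8\,\E\sum_{v,f}s_v(f,\zeta_{\pi v,f})\le8L^+(s)$.
\end{proof}

\subsection{Distributing the entropy}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Let $\pi=\pi(\omega)$ be optimal, and let $h_e$ be the density of $\omega_{\pi e}$ with respect to $\rho$. We must bound
\[
 \Phi=\sum_{e,w}\rho(w)b(e,w)h_e(w).
\]

\step{Charging edges to vertices}
Put $\kappa_e=\sum_w\rho(w)h_e(w)\log h_e(w)\,\one_{\{h_e(w)>8\}}$. Since $h\log h\le2(h\log h-h+1)$ for $h>8$, we have $\kappa_e\le2\KL(h_e\rho\Vert\rho)$. For $A\subset[n]$, the restriction of $\pi$ to $A$ takes at most $n^{\abs A}$ values, so $(\omega_{\pi e})_{e\subset A}$ has density at most $n^{\abs A}$. Relative entropy with respect to a product law is superadditive. Hence
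\[
 \sum_{e\subset A}\kappa_e\le2\abs A\log n\qquad(A\subset[n]).
\]
By the max-flow min-cut theorem, there are numbers $\vartheta_{e,v}\ge0$, for $v\in e$, with
\[
 \sum_{v\in e}\vartheta_{e,v}=1,\qquad\sum_{e\ni v}\vartheta_{e,v}\kappa_e\le2\log n.
\]
For $v\notin f$ and $e=f\cup v$, define $h_v(f,w)=h_e(w)$ and $\hat g_v(f,w)=\vartheta_{e,v}h_e(w)\one_{\{h_e(w)>8\}}$. For $v\in f$, put $h_v=1$ and $\hat g_v=0$. Then
\begin{equation}\label{eq:Phi}
 \Phi\le8\norm b_1+\sum_{v,c}\rho(c)s_v(c)\hat g_v(c).
\end{equation}
Testing the identity permutation shows that $\norm b_1\le L^+(s)$.

\step{The most valuable competitors}
For each $c$, list the vertices by decreasing $s_v(c)$. Keep the masses $\hat g_v(c)$ in this order until their sum reaches $n/\sqrt\lambda$, keeping only part of the last one if necessary. Call the retained masses $g_v(c)$. If some mass is discarded, let $t(c)$ be the value of $s_v(c)$ at the last retained vertex. Otherwise let $t(c)=0$. Lemma~\ref{lem:planting} gives
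\[
 \Phi_1:=\sum_{v,c}\rho(c)s_v(c)g_v(c)\lesssim\frac{\log n}{\log\lambda}\,L^+(s).
\]
By construction, $t(c)\,n/\sqrt\lambda\le\sum_vs_v(c)g_v(c)$. With $t_f=\max_wt(f,w)$, the lower bound on $\rho$ yields
\begin{equation}\label{eq:thresholds}
 \sum_ft_f\le\frac{2n}\lambda\sum_c\rho(c)t(c)\le\frac{2\Phi_1}{\sqrt\lambda}\le\frac{2\Phi_1}{\log n}.
\end{equation}

\step{The discarded mass}
If $g_v(f,w)<\hat g_v(f,w)$, then $s_v(f,w)\le t_f$. The discarded part of \eqref{eq:Phi} is therefore at most
\[
 \Phi_2=\E\sum_f\sum_{v\notin f}\min\{s_v(f,\omega_{\pi f\cup\pi v}),t_f\}.
\]
We realize $\omega$ inside the independent array $\xi$. Choose independent uniform roots $x_e\in e$ and set $\omega_e=\xi_{x_e,e\setminus x_e}$. The marks $\omega$ have the right law and are independent of the roots. Thus, for $x\notin f$ and any $\varphi\ge0$,
\[
 \E[\varphi(\xi_{x,f})\mid\omega]\ge\varphi(\omega_{f\cup x})/k.
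\]
Since $\pi$ is a function of $\omega$, Lemma~\ref{lem:columns} and \eqref{eq:thresholds} give $\Phi_2\le8kL^+(s)+2k^2\Phi_1$. Substitution in \eqref{eq:Phi} finishes the proof.
\end{proof}

\section{From marks to general laws}\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first two inequalities in \eqref{eq:main} are Lemma~\ref{lem:half}.

\step{The marked model}
Assume that all masses of $\rho$ are at least $\lambda/(2n)$. Take $a=a'+a''$ from Lemma~\ref{lem:decomposition}. By \eqref{eq:chain}, $S(a')+\norm{a''}_1\lesssim\Lambda(a)$. The centered links depend linearly on the weights and the noise is symmetric, so Lemma~\ref{lem:half} gives
\[
 \Lambda(a'')\le\Lambda(a)+\Lambda(a')\lesssim\Lambda(a)+S(a')\lesssim\Lambda(a).
\]
Let $s''$ and $r''$ be the links and centered links of $a''$. We have $\abs{s''_v}\le\abs{r''_v}+\abs{\bar a''}$, and both $n\norm{\bar a''}_1$ and $\sum_v\norm{r''_v}_1$ are at most $2k\norm{a''}_1$. Inequality \eqref{eq:GZ}, applied to the linear assignment, yields
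\[
 L^+(\abs{s''})\le4k\norm{a''}_1+2\Lambda(a'')\lesssim\Lambda(a).
\]
Theorem~\ref{thm:positive} with $b=\abs{a''}$ now gives
\begin{equation}\label{eq:marked}
 S(a)\le S(a')+\E\max_\pi\sum_e\abs{a''(e,\omega_{\pi e})}\lesssim\frac{\log n}{\log\lambda}\,\Lambda(a).
\end{equation}

\step{Discretizing the law}
Write $Y=\eps Q(\upsilon)$, where $\upsilon$ is uniform on $(0,1)$ and $Q\ge0$ is nonincreasing. Let $N=\lceil n/\lambda\rceil$ and $\omega=\lceil N\upsilon\rceil$. Let $Q_w$ be the average of $Q$ on $\{\omega=w\}$, and put $\bar Y=\eps Q_\omega$. Estimate \eqref{eq:marked} applies to the weights $a(e)Q_w$, that is, to the noise $\bar Y$. Also $\Lambda_{\bar Y}(a)\le\Lambda_Y(a)$ by Jensen's inequality.

The first condition in \eqref{eq:quantiles} gives $Q_1\ge M$. Hence
\[
 \abs Y\le Q_{\omega-1}\one_{\{\omega\ge2\}}+KQ_1\one_{\{\omega=1\}}+(\abs Y-KM)_+ .
\]
The first two terms are stochastically dominated by $\abs{\bar Y}$ and $K\abs{\bar Y}$. Adding a constant to $a$ does not change the expected maximum. Contraction and the second condition in \eqref{eq:quantiles} therefore give
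\[
 S_Y(a)\le(1+K)S_{\bar Y}(a)+M\osc(a),\qquad\osc(a)=\max a-\min a.
\]

\step{The oscillation term}
Any two edges are joined by at most $k$ exchanges of one vertex. Thus some entry satisfies $\abs{r_v(f)}\ge\osc(a)/(2k)$, and by symmetry we may assume $r_v(f)\ge0$. Using $Y^1_f$ and auxiliary randomness, choose an event $A\subset\{Y^1_f\ge M\}$ of probability $1/(2n)$. Put $V=v$ on $A$. Off $A$, draw $V$ independently from the law that makes it uniform overall. Since $r_V(f)$ and $Y^1_f$ are centered,
\[
 \E\langle r_V,Y^1\rangle=\frac{r_v(f)\,\E[Y^1_f\one_A]}{1-\Pp(A)}\ge\frac{M\,r_v(f)}{2n}.
\]
The matching rule, used as at the start of Lemma~\ref{lem:local}, gives $M\osc(a)\lesssim\Lambda_Y(a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
The number $\abs H\abs G/\abs\cE$ is the average of $\abs{\pi H\cap G}$ over $\pi$. So $\disc(H,G)$ is within a factor $2$ of the difference between the largest and smallest overlaps. The mean of this difference is $S_{\delta-p}(H)+S_{p-\delta}(H)$. For an independent copy $\delta'$ of $\delta$,
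\[
 \max\{S_{\delta-p},S_{p-\delta}\}\le S_{\delta-\delta'}\le S_{\delta-p}+S_{p-\delta}.
\]
The symmetric variable $\delta-\delta'$ is nonzero with probability between $p$ and $2p$. Contraction and thinning give $S_p\le S_{\delta-\delta'}\le2S_p$. Consequently
\begin{equation}\label{eq:symmetrized}
 \E\disc(H,G)\asymp S_p(H),
\end{equation}
and \eqref{eq:disc} follows from Theorem~\ref{thm:main} with $M=K=1$ and $\lambda=np$.

Let $\pi^\pm$ be the permutation $\hat\pi$ for the noise $\pm(\delta-p)$. The same comparisons hold for $L_U$, so Lemma~\ref{lem:half} gives $\E(\abs{\pi^+H\cap G}-\abs{\pi^-H\cap G})\gtrsim\Lambda_p(H)$. It also gives $\E\abs{\pi^+H\cap G}\ge p\abs H$. Since $\E\max_\pi\abs{\pi H\cap G}=p\abs H+S_{\delta-p}(H)$, both algorithmic claims follow.
\end{proof}

\section{Hypergraphs with small codegrees}\label{sec:degrees}

Let $\deg v$ be the number of edges of $H$ containing $v$. The codegree of $f\in\cF$ is the number of edges containing $f$. For $d>0$, put
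\[
 \psi(d)=\min\left\{d,\ \sqrt{pd\log n}+\frac{\log n}{\log(2+\log n/(pd))}\right\}.
\]
Let $\nu$ be the largest number of vertices $v$ that can each be assigned a set $f(v)\in\cF$ with $f(v)\cup v\in H$, no set being used more than $np$ times. This is a bipartite matching number with capacities.

\begin{theorem}[Degree formula]\label{thm:degrees}
Let $0<\gamma<1$ and $n\ge n_0(k,\gamma)$. If $n^{-1+\gamma}\le p\le1/2$ and all codegrees of $H$ are at most $n^{1-\gamma}$, then
\[
 \E\disc(H,G)\asymp_\gamma\ \nu+\sum_{v:\ p\deg v\ge n^{-\gamma/4}}\psi(\deg v).
\]
\end{theorem}

For a $d$-regular graph with $1\le d\le n^{1-\gamma}$, Hall's theorem gives $\nu=n$. The order is then $n\psi(d)$, whatever the structure of the graph.

\begin{proof}
By \eqref{eq:symmetrized} we may work with $S_p(H)$ and $Y=\eps\delta$. Assume $H\ne\emptyset$, and allow constants to depend on $\gamma$. Call $v$ \emph{high} if it appears in the sum, and \emph{low} otherwise.

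\step{A scalar estimate}
Let $m(d,N)$ be the expected maximum of $N$ independent sums, each of $d$ independent copies of $Y$. Then
\begin{equation}\label{eq:scalar}
 m(d,N)\asymp\psi(d)\qquad\text{if }\ n^{\gamma/2}/2\le N\le n,\quad pd\gtrsim n^{-\gamma/4}.
\end{equation}
The upper bound is Bennett's inequality. For the lower bound, Jensen's inequality allows us to replace one of the sums by zero. It then suffices to find a level of order $\psi(d)$ that one sum reaches with probability at least $1/N$.

If $pd\ge\log n$, condition on having at least $pd/2$ nonzero terms and use the standard lower bound for the tail of a sum of signs. If $pd<\log n$, take $j=\max\{1,\lfloor c\psi(d)\rfloor\}$ with $c$ small. Splitting the terms into $j$ groups shows that at least $j$ are nonzero with probability at least $(\min\{1,pd/j\}/4)^j$. Given this, the sum is at least $j$ with probability at least $2^{-j-1}$. The product of these bounds exceeds $1/N$.

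\step{The upper bound}
Theorem~\ref{thm:main} and Lemma~\ref{lem:half} give $S_p(H)\lesssim L(s)$. A high vertex contributes at most $m(\deg v,n)$ to $L(s)$. For a low vertex and a fixed host, the probability of at least $C$ nonzero noise entries on the link is at most $n^{-C\gamma/4}$. Take $C$ to be a large constant. With probability at least $1-n^{-k}$, this happens for no low vertex and no host, and every column has at most $2np$ nonzero entries. On that event, for any $\pi$, at most $4\nu$ low vertices see a nonzero entry, so they contribute at most $4C\nu$. The complementary event contributes at most $1\le\nu$.

\step{The high vertices}
Split a uniform set $U$ of size $\lfloor n/2\rfloor$ at random into blocks of size $N=\lceil n^{\gamma/2}\rceil$ and a smaller remainder. For $v$ in a block, call $f$ \emph{private} if $f\cap U=\emptyset$ and $v$ is the only vertex of its block with $f\cup v\in H$. By the codegree assumption, each member of the link of $v$ is private with probability $\gtrsim1$. Hence, with probability $\gtrsim1$, the vertex has $\gtrsim\deg v$ private sets.

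Process each block in random order. Each vertex takes the free host in its block with the largest noise sum over its private sets. All these sums are independent. A vertex has at least $N/2$ choices with probability at least $1/2$, and its expected gain is always nonnegative. The other terms of $X_\pi$ involve unexamined noise and have mean zero. Now \eqref{eq:scalar} gives $S_p(H)\gtrsim\sum_{v\text{ high}}\psi(\deg v)$.

\step{The matching number}
Fix an assignment attaining $\nu$. Independently for each $f$ with $Y^1_f=1$, let $f$ propose at most one of the vertices assigned to it, each with probability $1/(np)$. Every assigned vertex is proposed with probability $1/(2n)$. The probabilities $q_f$ that $f$ makes a proposal sum to $\nu/(2n)\le1/2$. So there is exactly one proposal with probability at least $\nu/(4n)$. In that case let $V$ be the proposed vertex. Otherwise draw $V$ independently from the law that makes it uniform overall.

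Given all proposals, the mean of $Y^1_f$ is $1$ if $f$ proposes and at least $-2q_f$ if it does not. The vector $r_v+\bar a$ is nonnegative and equals $1$ at $f(v)$. Its average over $v$ is $\bar a\le2n^{-\gamma}$. Therefore
\[
 \E\langle r_V,Y^1\rangle=\E\langle r_V+\bar a,Y^1\rangle\ge\frac\nu{4n}-2n^{-\gamma}\frac\nu n.
\]
The matching rule gives $S_p(H)\gtrsim\Lambda_p(H)\gtrsim\nu$.
\end{proof}

\section{The loss at low density}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Let $k=2$ and $\log^2n/n\le p\le1/2$. There is a graph $H$ on $n$ vertices with $\Lambda_p(H)>0$ and
\[
 \E\disc(H,G)\gtrsim\frac{\log n}{\log(np)}\,\Lambda_p(H).
\]
\end{theorem}

Thus, for graphs in this range of $p$, the two sides of the reduction are uniformly comparable exactly when $np$ is at least a fixed positive power of $n$. The example is a blow-up of a variant of the universal graphs for local colourings in \cite{local}. Each of its edges requires a suitable choice at both endpoints.

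\begin{proof}
Put $\lambda=np$, $q=\lceil\lambda^3\rceil$ and $d=\lfloor\log n/\log q\rfloor-1$. If $d$ is below a large universal constant, then $\log n/\log\lambda$ is bounded, and by \eqref{eq:disc} a single edge will do. Assume that $d$ is large. Then $d\asymp\log n/\log\lambda$, $q\ge16$, and $d\le\log n\le\sqrt\lambda$.

A \emph{label} is a tuple $(i;j_1,\ldots,j_d)\in[q]^{d+1}$, with \emph{head} $i$ and \emph{list} $(j_1,\ldots,j_d)$. Take $m=\lfloor n/q^{d+1}\rfloor\ge1$ vertices with each label, and leave the other vertices isolated. Join two distinct labelled vertices when the head of each occurs in the list of the other.

\step{The linear assignment is small}
All neighbours of a vertex with head $i$ lie in the set $A_i$ of vertices that list $i$. We have $p\abs{A_i}\le d\lambda/q\le q^{-1/2}$. Let $N_i$ count the nonzero coordinates of $Y^1$ in $A_i$. Then
\[
 \E\max_{i\le q}N_i\le1+\sum_{i\le q}\E\binom{N_i}2\le2.
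\]
Hence $L(s)\le2n$, and Lemma~\ref{lem:half} gives $\Lambda_p(H)\lesssim n$. The same bound on $\abs{A_i}$ gives $p\abs H\le n$.

\step{The overlap is large}
Thin $G$ to density $d/(4n)$ and delete all edges at vertices of degree above $d$. By Markov's inequality, each edge of the thinned graph survives with probability at least $1/2$. The resulting graph $G_0$ has maximum degree at most $d$ and $\gtrsim nd$ edges on average.

Give every host an independent uniform head. Let its list consist of the heads of its neighbours in $G_0$, padded with independent uniform entries. Given $G_0$, each label is uniform, and the labels of two hosts at distance greater than $2$ are independent. A host has at most $d^2\le q$ other hosts within distance $2$, and each shares its label with probability at most $1/q$. The expected number of other hosts sharing its label is therefore at most $n/q^{d+1}+1\le3m$.

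Activate the hosts independently with probability $1/16$. Accept an active host if at most $m$ active hosts carry its label. Given that both ends of an edge of $G_0$ are active, each is rejected with probability at most $3/16+1/q\le1/4$. The accepted hosts can be matched to distinct vertices of $H$ with the same labels. Extend this matching to a permutation $\pi$. Every edge of $G_0$ between accepted hosts belongs to $\pi H$, so $\E\max_\pi\abs{\pi H\cap G}\gtrsim nd$.

Finally, \eqref{eq:GZ} gives $\E\max_\pi\abs{\pi H\cap G}\le p\abs H+2S_p(H)$. Since $d$ is large, $S_p(H)\gtrsim nd$. The theorem follows from \eqref{eq:symmetrized}, and \eqref{eq:disc} shows that $\Lambda_p(H)>0$.
\end{proof}

\end{document}
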